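\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On the limits of conditional Sibson's $\alpha$-Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional version of Sibson's $\alpha$-Mutual Information is obtained by factorising a Markov chain and minimising a R\'enyi divergence over some of the factors. We study how far this construction can be taken, for finite alphabets and $0<\alpha<1$. In every Bayesian network, the resulting measure gives the true error exponent of the associated test, for all distributions, exactly at the orders $\alpha\ge1-1/w$. Here $w$ is the width of a partial order on the minimised factors. At these orders the measure is also additive and is the value of a convex program. For trees and smaller orders there is a dichotomy: the measure is additive if the minimised factors form a star, and otherwise it is non-additive and NP-hard to approximate within some constant. In particular, four of the fifteen conditional measures arising from $X-Z-Y$ are non-additive and NP-hard at every $\alpha<1/2$.
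\end{abstract}

\section{Introduction}
Sibson's $\alpha$-Mutual Information admits many conditional versions. Esposito, Wu and Gastpar \cite{EWG} proposed a common approach to them: choose a factorisation of the Markov chain $X-Z-Y$, let a factor vary, and minimise the R\'enyi divergence from $P_{XYZ}$. They noted that several factors may vary at once. For their own choice $I^Z_\alpha$ they found a closed form, used additivity to bound the error of a composite test, and expressed through $I_\alpha^Z$ the Fenchel biconjugate of its error exponent. They concluded that every version has an operational meaning of this kind and that all are equally easy to compute. In this work we determine when the biconjugate can be replaced by the exponent itself, and we construct examples in which additivity and efficient computation both fail. Alphabets are finite and $0<\alpha<1$ throughout.

The answers are clearer for a general Bayesian network. In Sec.~\ref{sec:def} we attach an integer $w$, the width, to the set of varying factors. For $\alpha\ge1-1/w$ the measure is additive and computable in polynomial time (Theorem~\ref{thm:convex}). For trees, which include all the factorisations of \cite{EWG}, Theorem~\ref{thm:tree} settles additivity at all smaller orders and shows that every non-additive case is NP-hard. In Sec.~\ref{sec:op} we prove, for \emph{every} network, that the R\'enyi formula for the exponent is exact at order $\alpha$, for all distributions, if and only if $\alpha\ge1-1/w$ (Theorem~\ref{thm:exact}). The examples for this converse come from secret sharing.

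Tomamichel and Hayashi \cite{TH} proved such exponent formulas for convex families under additional axioms, for products of $k$ unknown marginals when $\alpha>1-1/k$, and for three-variable Markov alternatives on an interval of orders. Lapidoth and Pfister \cite{LPtest} showed, by a computer-assisted example, that the formula can fail for two unknown marginals, although the corresponding measure is additive at every order \cite{LPtwo}. Convexity for $\alpha\ge1/2$ when the whole chain $X-Z-Y$ varies appears, in a quantum setting, in \cite{RAW}, and Theorem~\ref{thm:convex} extends that argument. Our main contributions are the converses. Their closest computational relative is the NP-hardness of the discrete Witsenhausen problem \cite{PT}, whose objective is linear in each kernel; ours is concave in each kernel.

\section{Background and definitions}
Logarithms are natural, $u$ is the law of a fair bit and $h_2$ is the binary entropy. We write $D(\cdot\|\cdot|R)$ for a conditional divergence averaged under $R$, and we set
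\[
\lambda=\frac{\alpha}{1-\alpha},\qquad p=1+\lambda=\frac1{1-\alpha}.
\]
Thus $\alpha\ge1-1/w$ means $p\ge w$, or $\lambda\ge w-1$.

\subsection{Sibson's $\alpha$-Mutual Information}
R\'enyi's divergence is $D_\alpha(P\|Q)=-p\log\sum_xP(x)^\alpha Q(x)^{1-\alpha}$, and Sibson's measure \cite{Sibson} is $\min_{Q_Y}D_\alpha(P_{XY}\|P_XQ_Y)$. If $R^*$ is the pmf proportional to $P^\alpha Q^{1-\alpha}$, then for every pmf $R$
\begin{equation}\label{eq:tilt}
D(R\|Q)+\lambda D(R\|P)=D_\alpha(P\|Q)+pD(R\|R^*).
\end{equation}
Hence $D_\alpha(P\|Q)$ is the minimum over $R$ of the left-hand side \cite[Theorem 30]{vEH}.

\subsection{Three known results}
\emph{Dilworth's theorem} \cite{Dilworth}: a finite partial order whose largest antichain has size $w$ can be partitioned into $w$ chains.

\emph{Bonami's inequality} \cite{Bonami}, \cite[Ch.~9--10]{OD}: let $\nu$ be the law of two fair bits $A,A'$ with correlation $\sqrt{ab}\le1$, where $a,b>0$. Then $\E[f(A)g(A')]\le\|f\|_{1+a}\|g\|_{1+b}$. Taking $f^{1+a}=\rho_A/u$ and $g^{1+b}=\rho_{A'}/u$ in the Donsker--Varadhan inequality gives, for every pmf $\rho$,
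\begin{equation}\label{eq:hc}
D(\rho\|\nu)\ge\frac{D(\rho_A\|u)}{1+a}+\frac{D(\rho_{A'}\|u)}{1+b}.
\end{equation}

\emph{Petrank's theorem} \cite{Petrank}: for some $\gamma>0$ it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\gamma$ of the edges monochromatic.

\section{Definition}\label{sec:def}
\subsection{Introduction}
A \emph{network} is a directed acyclic graph on a finite set $V$, together with a non-empty set $F\subseteq V$ of \emph{free} nodes. The other nodes are \emph{fixed}. Let $\pa(v)$ be the set of parents of $v$ and let $\fa(v)=\pa(v)\cup\{v\}$. Node $v$ carries a variable $X_v$. We choose a topological order and denote by $X_{<v}$ the variables preceding $v$.

\begin{dfn}
Let $P$ be any pmf of $X_V$. Let $\mathcal Q$ be the set of pmfs $\prod_{v\in F}Q_{v|\pa(v)}\prod_{v\notin F}P_{v|\pa(v)}$, where the kernels $Q_{v|\pa(v)}$ are arbitrary. Then
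\[
I^F_\alpha(P)=\min_{Q\in\mathcal Q}D_\alpha(P\|Q).
\]
We call $I^F_\alpha$ \emph{additive} if $I^F_\alpha(P\otimes P')=I^F_\alpha(P)+I^F_\alpha(P')$ for all $P,P'$, where on the left node $v$ carries $(X_v,X_v')$.
\end{dfn}

The values of the fixed kernels at parent configurations of probability zero play no role. The graph $X\leftarrow Z\to Y$ gives the measures $I_\alpha^Z$ and $I_\alpha^{Y|Z}$ of \cite{EWG} for $F=\{Z\}$ and $F=\{Y\}$.

\begin{dfn}
For $v,v'\in F$ write $v\prec v'$ if $\fa(v)\subseteq\pa(v')$. This is a strict partial order. The \emph{width} $w$ of the network is the size of its largest antichain.
\end{dfn}

In the language of decision theory, $v\prec v'$ is perfect recall: $v'$ sees both the input and the output of $v$.

From now on $R$ ranges over the pmfs with $R\ll P$. Put $M(R)=\min_{Q\in\mathcal Q}D(R\|Q)$. The best free kernels are those of $R$, so, with all expectations and entropies under $R$,
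\begin{align}
M(R)&=\sum_{v\in F}H(X_v|X_{\pa(v)})-H(X_V)\notag\\
&\quad-\sum_{v\notin F}\E\log P_{v|\pa(v)}\label{eq:M1}\\
&=\sum_{v\in V}I(X_v;X_{<v}|X_{\pa(v)})\notag\\
&\quad+\sum_{v\notin F}D(R_{v|\pa(v)}\|P_{v|\pa(v)}|R).\label{eq:M2}
\end{align}
In particular $M$ is continuous. By \eqref{eq:tilt},
\begin{equation}\label{eq:L}
I^F_\alpha(P)=\min_RL_\lambda(R),\quad L_\lambda(R)=M(R)+\lambda D(R\|P).
\end{equation}

\subsection{Orders $\alpha\ge1-1/w$}
\begin{theorem}\label{thm:convex}
Fix a network and $\alpha\in(0,1)$ with $\alpha\ge1-1/w$. Then $L_\lambda$ is convex for every $P$, and $I_\alpha^F$ is additive. For rational $\alpha$ and a rational table $P$, one can compute $I^F_\alpha(P)$ within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.
\end{theorem}
\begin{proof}
Partition $F$ into $w$ chains. For a chain $C=\{v_1\prec\dots\prec v_k\}$ we have $\pa(v_1)\subseteq\fa(v_1)\subseteq\pa(v_2)\subseteq\cdots$. Therefore
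\begin{align*}
\Gamma_C&:=H(X_V)-\sum_{v\in C}H(X_v|X_{\pa(v)})\\
&=\sum_{i=0}^kH(X_{\pa(v_{i+1})}|X_{\fa(v_i)}),
\end{align*}
where $\fa(v_0)=\emptyset$ and $\pa(v_{k+1})=V$. By \eqref{eq:M1},
\begin{align*}
L_\lambda(R)={}&-(p-w)H(X_V)-\sum_C\Gamma_C\\
&-\E\Big[\lambda\log P+\sum_{v\notin F}\log P_{v|\pa(v)}\Big].
\end{align*}
Conditional entropy is concave in $R$ and $p\ge w$, so $L_\lambda$ is convex.

For $P\otimes P'$ the last term splits into two, and conditional entropy is subadditive. Hence $L_\lambda(R)$ is at least the sum of the two objectives at the two marginals of $R$, with equality for product $R$. This proves additivity.

Finally, $L_\lambda$ is a convex function on a simplex, bounded by a polynomial in the input length. It is a sum of entropies and a linear term, so its truncated epigraph has a polynomial-time weak membership oracle and the ellipsoid method applies \cite[Sec.~4.3]{GLS}.
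\end{proof}

\subsection{Trees and orders $\alpha<1-1/w$}
Let the graph now be a tree with edges directed away from its root. Then $v\prec v'$ holds exactly when $v$ is the root and $v'$ is one of its children. So $w=|F|-1$ if the root is free and has a free child, and $w=|F|$ otherwise.

\begin{dfn}
The set $F$ is a \emph{star} with centre $t$ if either
\begin{enumerate}
\item $t$ is fixed and every free node is a child of $t$; or
\item the root and $t$ are free, and every free node other than $t$ is adjacent to $t$.
\end{enumerate}
\end{dfn}

\begin{theorem}\label{thm:tree}
Fix a tree network.
\begin{enumerate}
\item If $F$ is a star, $I_\alpha^F$ is additive for every $\alpha\in(0,1)$.
\item If $F$ is not a star and $0<\alpha<1-1/w$, then $I_\alpha^F(P^{\otimes n})<nI^F_\alpha(P)$ for some $P$ and $n$. Moreover, there is $\epsilon>0$, depending only on the network and $\alpha$, such that approximating $I^F_\alpha(P)$ within $\pm\epsilon$ from a rational table $P$ is NP-hard.
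\end{enumerate}
\end{theorem}

The examples for part 2 have the following form. Call the root \emph{isolated} if it is free and has no free child.

\begin{dfn}
A \emph{line system of order} $m\ge2$ consists of a random point $S$ of a finite set and random $m$-element sets $X_v\ni S$, called lines, such that:
\begin{enumerate}
\item the $X_v$, $v\in V$, are independent given $S$;
\item given $X_v$, the point $S$ is uniform on $X_v$;
\item $X_v\cap X_{v'}=\{S\}$ whenever $v,v'$ are adjacent.
\end{enumerate}
As the only exception, an isolated root carries $\{S\}$.
\end{dfn}

Let $P$ be the law of $X_V$ in a line system, with $|V|\ge2$. On its support $s$ is determined by $x$, and $P(x)=P(s)\prod_vP(x_v|s)$. For an edge $v'\to v$ we have $P(x_v|x_{v'})=P(x_v|s)/|x_{v'}|$, and for the root $r$ we have $P(x_r)=|x_r|P(s)P(x_r|s)$. Hence $\prod_vP_{v|\pa(v)}=m^{-d}P$ on the support, for an integer $d$ depending only on the network.

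Partition $F$ into chains $C_1,\dots,C_w$ and, for $Q\in\mathcal Q$, define the random variables
\[
G_i=\frac1m\prod_{v\in C_i}\frac{Q(X_v|X_{\pa(v)})}{P(X_v|X_{\pa(v)})}.
\]
Then $Q/P=m^{w-d}\prod_iG_i$, so that
\begin{align}
I^F_\alpha(P)&=(d-w+p)\log m-p\log\omega,\label{eq:omega}\\
\omega&:=\max_{Q\in\mathcal Q}\ m\,\E_P\prod_{i=1}^wG_i^{1-\alpha}.\notag
\end{align}

\begin{lemma}\label{lem:lines}
Every line system has $\omega\ge e^{-|V|}/2$. If some set $\Sigma$ meets every $m$-element line exactly once, then $\omega\ge1$.
\end{lemma}
\begin{proof}
Given a set $\Sigma$ with $\sigma=P(S\in\Sigma)>0$, choose the free kernels as follows. A non-root node $v$ picks a point $s$ of its parent's line, in $\Sigma$ if possible, and draws $x_v$ from $P(\cdot|s)$. An isolated root uses the law of $\{S\}$ given $S\in\Sigma$. Any other free root keeps its law under $P$.

Let $\mathcal E$ be the event that $X_v\cap\Sigma=\{S\}$ for all $v$. On $\mathcal E$ every $G_i$ equals $1$, except that an isolated root gives $1/(m\sigma)$. Therefore
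\[
\omega\ge\frac{mP(\mathcal E)}{\max\{1,m\sigma\}}.
\]
If $\Sigma$ meets every line once, then $P(\mathcal E)=\sigma=1/m$ and $\omega\ge1$.

In general, put each point in $\Sigma$ independently with probability $1/m$. The mean of $mP(\mathcal E)$ is at least $(1-1/m)^{(m-1)|V|}\ge e^{-|V|}$, and the mean of $1+m\sigma$ is $2$. So some $\Sigma$ has $mP(\mathcal E)\ge e^{-|V|}(1+m\sigma)/2$, and in particular $\sigma>0$.
\end{proof}

\begin{lemma}\label{lem:t}
If $F$ is not a star, one can choose a node $t$, which is not an isolated root, and the chains $C_i$ so that:
\begin{enumerate}
\item $C_2,\dots,C_w$ are singletons containing neither $t$ nor the root;
\item some chain $C_a$ consists of a single child of $t$;
\item some other chain $C_b$ has $t\notin\fa(v)$ for all $v\in C_b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that a fixed node $t$ has a free child, which we take as $C_a$. If the root is free, let $C_1$ consist of the root and, if it has any, one of its free children. All other chains are singletons. Since $F$ is not a star, some free node is not a child of $t$, and its chain serves as $C_b$.

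Otherwise $F$ is a subtree containing the root. It is not a star centred at the root, so a free child $t$ of the root has a free child, which we take as $C_a$. Let $C_1$ consist of the root and $t$. As $F$ is not a star centred at $t$, there is a free node different from $t$ and not adjacent to it, which we take as $C_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Part 1 extends the additivity result of \cite{LPtwo}. For a non-negative array $T$ let
\[
N(T)=\max_{Q_1,\dots,Q_k}\sum_{y}T(y)\prod_iQ_i(y_i)^{1-\alpha}.
\]
Writing $Q_i(y_i,y_i')=Q_i(y_i)Q_i(y_i'|y_i)$ and summing first over $y'$ gives $N(T\otimes T')\le N(T)N(T')$. Product pmfs give equality.

For a star, the product of the free kernels is an arbitrary $\prod_{v\in F\setminus\{t\}}Q_{v|t}$, multiplied by an arbitrary $Q_t$ if $t$ is free. Let $T_{x_t}$ be the array obtained from $P^\alpha\prod_{v\notin F}P_{v|\pa(v)}^{1-\alpha}$ by fixing $x_t$ and summing over the variables outside $F\cup\{t\}$. Then $\exp(-I^F_\alpha(P)/p)$ is the $\ell_1$ norm of $x_t\mapsto N(T_{x_t})$ if $t$ is fixed. If $t$ is free it is the $\ell_{1/\alpha}$ norm, by H\"older's inequality. Both norms are multiplicative, which proves part 1.

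\emph{Construction for part 2.} Take a graph. For each edge $\{y,y'\}$ add a new vertex $y''$, and list the three rows and three columns of the array $\{y,y',y''\}\times\mathbb Z_3$. Draw a triple $h$ uniformly from the whole list, counting repetitions. Draw $z$ uniformly from $h$ and, independently, $(j,k)$ uniformly from $\mathbb Z_3^2$. With $t$ as in Lemma~\ref{lem:t}, put
\[
S=(z,j,k),\qquad X_t=h\times\{j\}\times\{k\}.
\]
An isolated root carries $\{S\}$. Every other node carries $\{z\}\times\mathbb Z_3\times\{k\}$ if its depth is even, and $\{z\}\times\{j\}\times\mathbb Z_3$ if it is odd. This is a line system of order $3$, and its table has polynomial size.

\emph{Colourable graphs.} Extend a proper colouring $\phi$, with values in $\mathbb Z_3$, by giving each $y''$ the third colour. The map $\chi(y,i)=\phi(y)+i$ takes three different values on every listed triple. Hence $\Sigma=\{(z,j,k):\chi(z)=j+k\}$ meets every line exactly once, and $\omega\ge1$ by Lemma~\ref{lem:lines}.

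\emph{Graphs far from colourable.} Suppose that every colouring leaves at least a fraction $\gamma$ of the edges monochromatic. Take an optimal $Q$. We may assume that each free kernel is supported within the corresponding kernel of $P$, since moving mass there cannot decrease any $G_i$. Then $\E G_i=1/3$ for all $i$.

Every $X_v$ with $v\ne t$ is a function of $S$. If such a $v$ is free and is not the root, then $P(X_v|X_{\pa(v)})=1/3$. Lemma~\ref{lem:t} thus gives three facts:
\begin{itemize}
\item $G_i\le1$ for $i\ge2$;
\item for each value $\ell$ of $X_t$, the values of $G_a$ at the three points of $\ell$ sum to $1$;
\item $G_b$ is a function of $S$ alone.
\end{itemize}
On $[0,\infty)\times[0,1]^{w-1}$ consider
\[
\delta(g)=(1-\alpha)g_1+\frac{\alpha}{w-1}\sum_{i=2}^wg_i-\prod_{i=1}^wg_i^{1-\alpha}.
\]
As $\lambda<w-1$, we have $g_i^{1-\alpha}\le g_i^{\alpha/(w-1)}$ for $i\ge2$. By the weighted AM--GM inequality, $\delta\ge0$, and $\delta(g)=0$ forces all coordinates to be equal. Since $w(1-\alpha)>1$, their common value is then $0$ or $1$. Also $\delta\to\infty$ as $g_1\to\infty$. Consequently there is $\delta_0>0$, depending only on $\alpha$ and $w$, such that $\delta(g)<\delta_0$ implies that all $g_i<1/4$ or all $g_i>3/4$.

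Call a value $\ell$ of $X_t$ \emph{good} if $\delta(G)<\delta_0$ at $(S,X_t)=(s,\ell)$ for all three $s\in\ell$. Since $\E\,\delta(G)=(1-\omega)/3$,
\begin{equation}\label{eq:bad}
P(X_t\text{ is not good})\le(1-\omega)/\delta_0.
\end{equation}
On a good line exactly one value of $G_a$ exceeds $3/4$. So the set $\Sigma=\{s:G_b(s)>1/2\}$ meets every good line exactly once.

Fix $(j,k)$ and colour each vertex $y$ by some $i$ with $((y,i),j,k)\in\Sigma$, or arbitrarily if there is none. If the six triples of an edge all give good lines, its ends receive different colours. The left-hand side of \eqref{eq:bad} is therefore at least $\gamma/6$, and
\begin{equation}\label{eq:sound}
\omega\le1-\gamma\delta_0/6.
\end{equation}

\emph{Conclusion.} By \eqref{eq:omega}, the values of $I^F_\alpha(P)$ in the two cases are separated by a constant, and Petrank's theorem gives NP-hardness. Now let $P$ come from the complete graph on four vertices, so that $\omega<1$ by \eqref{eq:sound}. Taking Cartesian products of lines shows that $P^{\otimes n}$ is a line system of order $3^n$. By \eqref{eq:omega} and Lemma~\ref{lem:lines},
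\[
I^F_\alpha(P^{\otimes n})\le nI^F_\alpha(P)+np\log\omega+p(|V|+\log2).
\]
This is below $nI^F_\alpha(P)$ for large $n$.
\end{proof}

\subsection{Discussion on the conditional $I_\alpha$}
The three factorisations of \cite{EWG} are the three ways of rooting the path $X-Z-Y$. After removing repetitions they give fifteen families $\mathcal Q$, which fall into three groups.
\begin{enumerate}
\item Nine have $w=1$: the seven with one free factor, together with $Q_{XZ}P_{Y|Z}$ and $Q_{YZ}P_{X|Z}$. Theorem~\ref{thm:convex} covers them at every order.
\item Two are stars with $w=2$: $P_ZQ_{X|Z}Q_{Y|Z}$ and $Q_ZQ_{X|Z}Q_{Y|Z}$. They are additive at every order.
\item Four have $w=2$ and are not stars: $Q_XP_{Z|X}Q_{Y|Z}$, $P_XQ_{Z|X}Q_{Y|Z}$ and their mirror images. They are additive if and only if $\alpha\ge1/2$, and NP-hard for every $\alpha<1/2$.
\end{enumerate}
The second group depends on the chain being short. For a Markov chain of $k\ge4$ variables with all factors free, $w=k-1$ and $F$ is not a star. Additivity then holds exactly for $\alpha\ge(k-2)/(k-1)$, and the measure is NP-hard below this order.

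\begin{remark}
Let $w=2$ and $\alpha<1/2$. Then $\lambda L_1\le L_\lambda\le L_1$, so additivity at order $1/2$ gives
\[
I^F_\alpha(P\otimes P')\ge\frac{\alpha}{1-\alpha}\big(I^F_\alpha(P)+I^F_\alpha(P')\big).
\]
Three bits attain this bound for $P_XQ_{Z|X}Q_{Y|Z}$. Under $P$ let $X=Y$ be a fair bit and $Z$ a constant, so that $I^F_\alpha(P)=\log2$. Under $P'$ let $Z$ be a fair bit and $X,Y$ constants, so that $I^F_\alpha(P')=0$. For $P\otimes P'$ the kernels $Z=X$, $Y=Z$ give $D_\alpha=\lambda\log2$. Conditioning on an independent coin thus multiplies this measure by $\alpha/(1-\alpha)$.
\end{remark}

\section{Operational Meaning}\label{sec:op}
Let the network be arbitrary again. Given $n$ iid samples, we wish to decide whether:
\begin{enumerate}
\setcounter{enumi}{-1}
\item their law is $P$ (null hypothesis);
\item their law is some $Q\in\mathcal Q$ (alternative hypothesis).
\end{enumerate}
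As in \cite{EWG,LPtest}, a pair $(E_P,E_Q)$ is achievable if some sequence of tests has type-1 exponent larger than $E_P$ and worst-case type-2 exponent larger than $E_Q$. Let $E_Q(E_P)$ be the supremum of the achievable $E_Q$. For $E_P>0$,
\begin{equation}\label{eq:hoeff}
E_Q(E_P)=\min\{M(R):D(R\|P)\le E_P\}.
\end{equation}
This is Hoeffding's argument \cite{Hoeffding}, \cite[Corollary 2]{LPtest}. For achievability, accept the null when the empirical pmf is within divergence $E_P+\epsilon$ of $P$, and let $\epsilon\to0$. For the converse, let $D(R\|P)\le E_P$ and take types $R_n\to R$ with $R_n\ll R$. A test with type-1 exponent above $E_P$ eventually accepts half of the type class of $R_n$, so its type-2 exponent is at most $M(R)$.

\subsection{Error exponents}
The formula of \cite[Theorem 6]{EWG}, written for a network, is
\begin{equation}\label{eq:formula}
\hat E_Q(E_P)=\sup_{0<\alpha<1}\Big(I^F_\alpha(P)-\frac{\alpha}{1-\alpha}E_P\Big).
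\end{equation}
By \eqref{eq:L} and \eqref{eq:hoeff}, it is always a lower bound on $E_Q(E_P)$.

\begin{dfn}
An order $\alpha$ is \emph{exact} for a network if $E_Q(E_P)=\hat E_Q(E_P)$ for every pmf $P$ on finite alphabets and every $E_P>0$ at which the supremum in \eqref{eq:formula} is attained at $\alpha$.
\end{dfn}

\begin{lemma}\label{lem:interval}
Let $\mathcal D=\{D(R\|P):R\text{ minimises }L_\lambda\}$. The order $\alpha$ is exact if and only if $\mathcal D$ is an interval for every $P$.
\end{lemma}
\begin{proof}
Let $\psi(\lambda)=\min L_\lambda$. By \eqref{eq:hoeff}, $E_Q(E_P)=\psi(\lambda)-\lambda E_P$ holds if and only if $E_P\in\mathcal D$. It remains to show that the supremum is attained at $\alpha$ if and only if $E_P$ lies in the convex hull of $\mathcal D$.

Attainment means that $\psi(\lambda')\le\psi(\lambda)+(\lambda'-\lambda)E_P$ for all $\lambda'>0$. This holds for $E_P\in\mathcal D$, and hence on the convex hull. Conversely, assume it, and let $R'$ minimise $L_{\lambda'}$. Since $\psi(\lambda')\ge\psi(\lambda)+(\lambda'-\lambda)D(R'\|P)$, we have $D(R'\|P)\le E_P$ for $\lambda'>\lambda$ and $D(R'\|P)\ge E_P$ for $\lambda'<\lambda$. Limit points of $R'$ as $\lambda'\to\lambda$ minimise $L_\lambda$. Hence $\min\mathcal D\le E_P\le\max\mathcal D$.
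\end{proof}

\begin{theorem}\label{thm:exact}
In every network of width $w$, an order $\alpha\in(0,1)$ is exact if and only if $\alpha\ge1-1/w$.
\end{theorem}

For the converse we share a secret bit so that each node of an antichain can recover it together with its parents, while the parents alone learn nothing. This is the classical scheme for a general access structure \cite{ISN,BL}. The two values of the secret will give two minimisers that cannot be joined.

\begin{proof}
If $\alpha\ge1-1/w$, the minimisers of $L_\lambda$ form a convex set by Theorem~\ref{thm:convex}, so $\mathcal D$ is an interval. Assume now that $w\ge2$ and $c:=\lambda/(w-1)<1$.

\emph{Two auxiliary channels.} Let $\nu_0$ be the law of two independent fair bits $A,A'$, and let $\nu_1$ be the law of two fair bits with correlation $\sqrt{c\alpha}$. For $b\in\{0,1\}$ define a channel by $K_b(a'|a)\propto\nu_b(a'|a)^{1/\alpha}$. Let $J_b=D_\alpha(K_b(\cdot|a)\|u)$, which does not depend on $a$. For a pmf $\rho$ of $(A,A')$ put
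\begin{align*}
\Lambda_b(\rho)={}&cD(\rho_A\|u)+I_\rho(A;A')\\
&+\lambda D(\rho_{A'|A}\|K_b|\rho).
\end{align*}
Then
\begin{equation}\label{eq:Lambda}
\Lambda_b(\rho)\ge J_b,\ \text{with equality iff }\rho=\nu_b.
\end{equation}
For $b=0$ this is clear, as $J_0=0$. For $b=1$,
\begin{align*}
\Lambda_1(\rho)-J_1&\overset{(a)}=pD(\rho\|\nu_1)-(p-c)D(\rho_A\|u)\\
&\qquad-D(\rho_{A'}\|u)\\
&\overset{(b)}\ge\frac{c^2}{p+c}D(\rho_A\|u).
\end{align*}
Step (a) uses $I_\rho(A;A')=D(\rho_{A'|A}\|u|\rho)-D(\rho_{A'}\|u)$ and \eqref{eq:tilt}. Step (b) is \eqref{eq:hc} with parameters $c/p$ and $\lambda$. If $\Lambda_1(\rho)=J_1$, then $\rho_A=u$, and (a) with data processing gives $\lambda D(\rho\|\nu_1)\le0$.

\emph{The distribution.} Let $v_1,\dots,v_w$ be an antichain, listed in topological order, and write $v=v_w$. Choose $t\in\fa(v_1)\setminus\pa(v)$. It precedes $v$, so $t\notin\fa(v)$.

For each $i$, give every node $y\in\fa(v_i)$ a bit $\xi_{i,y}$. Give $t$ one more bit $A$, and let $\bar X$ collect all these bits. Let $U_b$ be the uniform law on the configurations with
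\[
\bigoplus_{y\in\fa(v_i)}\xi_{i,y}=b\quad\text{for all }i.
\]
Denote the common parity by $B$, put $U=(U_0+U_1)/2$, and let $T$ be the part of $\bar X$ held by $\fa(v)$. We shall use three properties.
\begin{itemize}
\item[(P1)] Under $U_b$, each $\xi_{i,v_i}$ is a function of bits held by $\pa(v_i)$. Every other bit is fair and independent of the earlier nodes and of the other bits of its own node.
\item[(P2)] Under $U_b$, each $X_{\pa(v_j)}$ is uniform on all bit patterns. Indeed, $\pa(v_j)$ contains no $\fa(v_i)$.
\item[(P3)] $B$ is a function of $T$, and $A$ is independent of $T$ under $U_0$, $U_1$ and $U$.
\end{itemize}
Finally give $v$ an additional bit $A'$. Nodes holding no bits, among them all nodes after $v$, are constant. Define $P$ by drawing $B\sim P_B$, then $\bar X\sim U_B$, then $A'\sim K_B(\cdot|A)$. We choose $P_B$ so that
\[
\kappa:=J_b-\lambda\log P_B(b)
\]
is the same for $b=0$ and $b=1$.

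\emph{Two minimisers.} Under $R_b$ let $\bar X\sim U_b$ and $A'\sim\nu_b(\cdot|A)$. By (P1), the fixed kernels are uniform under both $P$ and $R_b$. By (P1) and (P3), the only term of \eqref{eq:M2} that can be non-zero is the one at $v$, and it equals $I_{\nu_b}(A;A')$. Hence
\[
M(R_0)=0,\qquad M(R_1)=\mu:=I_{\nu_1}(A;A')>0,
\]
and $L_\lambda(R_b)=\Lambda_b(\nu_b)-\lambda\log P_B(b)=\kappa$.

Now take any $R\ll P$, and put
\[
\eta=\sum_{i=2}^wH(B|X_{\pa(v_i)}),\qquad\Delta=D(R_{\bar X}\|U).
\]
For $i\ge2$, the bit $B$ is determined both by $X_{<v_i}$ and by the part of $\bar X$ held by $\fa(v_i)$. Keeping the terms $v_2,\dots,v_w$ of \eqref{eq:M2}, and separating $A'$ by the chain rule, we get
\begin{equation}\label{eq:one}
M(R)\ge\eta+I(A;A'|T).
\end{equation}
By (P2) and the chain rule, $\Delta\ge\log2-H(B|X_{\pa(v_i)})$ for each $i$. For $i=w$, reveal $X_{\pa(v)}$, $B$, $T$ and $A$ in turn; by (P3) we may add $D(R_{A|T}\|u|R)$ to this bound. Averaging over $i=2,\dots,w$ and multiplying by $\lambda$,
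\begin{equation}\label{eq:two}
\lambda(\Delta-\log2)\ge-c\eta+cD(R_{A|T}\|u|R).
\end{equation}
Since $P_{\bar X}=2P_B(B)\,U$, the chain rule and convexity give
\begin{align}
D(R\|P)\ge{}&\Delta-\log2-\E\log P_B(B)\notag\\
&+D(R_{A'|AT}\|K_B|R).\label{eq:three}
\end{align}
Combining \eqref{eq:one}--\eqref{eq:three}, and then using \eqref{eq:Lambda},
\begin{align*}
L_\lambda(R)&\ge(1-c)\eta+\E\big[\Lambda_B(R_{AA'|T})-\lambda\log P_B(B)\big]\\
&\ge\kappa.
\end{align*}
Thus $R_0$ and $R_1$ are minimisers.

\emph{The gap between them.} Let $R$ be any minimiser and let $\tau=R(B=1)$. All the inequalities just combined are equalities. So $\eta=0$ and $R_{AA'|T}=\nu_B$. Equality in \eqref{eq:one} gives $M(R)=\tau\mu$, that is,
\begin{equation}\label{eq:Dtau}
D(R\|P)=(\kappa-\tau\mu)/\lambda.
\end{equation}
Equality in \eqref{eq:two} gives $\Delta=\log2$, which by the chain rule reads
\[
h_2(\tau)=\sum_bR(B=b)\,D(R_{\bar X|B=b}\|U_b).
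\]
Suppose that $0<\tau<1$. As $\eta=0$, the bit $B$ is a function of $X_{\pa(v)}$ under $R$. Some pattern of $X_{\pa(v)}$ therefore never occurs with $B=0$. By (P2), it has probability $2^{-k}$ under $U_0$, where $k$ is the number of bits held by $\pa(v)$. Hence $D(R_{\bar X|B=0}\|U_0)\ge-\log(1-2^{-k})\ge2^{-k}$, and
\[
h_2(\tau)\ge(1-\tau)2^{-k}.
\]
This excludes all sufficiently small $\tau>0$, whereas $\tau=0$ and $\tau=1$ both occur. By \eqref{eq:Dtau}, $\mathcal D$ is not an interval, and Lemma~\ref{lem:interval} concludes the proof.
\end{proof}

\begin{remark}
If $w=1$, then $M$ itself is convex, and Lagrange duality in \eqref{eq:hoeff} gives $E_Q=\hat E_Q$ for all $E_P>0$. For $I^Z_\alpha$, the biconjugate $E_Q^{\star\star}$ of \cite[Theorem 6]{EWG} is therefore the exponent itself on this range. If $w\ge2$, the exponent of our example touches the line $\kappa-\lambda E_P$ at two points and lies strictly above it somewhere in between. So $E_Q$ is convex on $(0,\infty)$ for all $P$ if and only if $w=1$.
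\end{remark}

\section{Conclusions}
We have studied the measures obtained by minimising a R\'enyi divergence of order $0<\alpha<1$ over some factors of a Bayesian network on finite alphabets. The order $1-1/w$ marks the limit of this approach in two senses:
\begin{enumerate}
\item in every network, the R\'enyi formula gives the true error exponent for all distributions exactly from this order on;
\item in every tree whose free nodes are not a star, the measure is additive and efficiently computable from this order on, and non-additive and NP-hard below it.
\end{enumerate}
Two questions remain open below the threshold: the complexity for stars, which include the measure of \cite{LPtwo}, and the classification of additivity for networks that are not trees.

\end{document}
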